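# How Many Temporal Resolutions Does Value Estimation Need? Minimax Rates for Periodic Diffusions under a Data Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of temporal resolution in value estimation usually fix an algorithm and tune one sampling interval $h$ for a budget of $B$ observations. We determine what is possible when the estimator and the sampling scheme are both free. We consider $d$-dimensional diffusions with known isotropic noise, a known periodic reward, and an unknown periodic drift of Sobolev smoothness $s\ge\max\{3,2+d/2\}$. Sampling intervals are at most one, and the loss is the integrated Mean Squared Error (MSE) of the value function.

For gradient drifts, which include all scalar systems in this class, a small constant $h$ is minimax optimal at every large budget. For general drifts in $d\ge2$, every estimator faces a trade-off, and the best $h$ decreases polynomially in $B$. In dimensions two and three, however, no fixed number of resolutions is optimal: each additional resolution strictly improves the exponent of the minimax rate, which we compute. The number of resolutions needed to reach the optimal rate has order $\log B$ for $d=2$, $\log\log B$ for $d=3$ and $\log^*B$ for $d=4$, and is one for $d\ge5$. The upper bounds use only passively recorded episodes. The lower bounds allow adaptive sampling and arbitrary resets.

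## 1 Introduction

A learner that evaluates a policy in a continuous-time system must decide how often to record the state. Under a fixed data budget, frequent records cover little time, while sparse records miss what happens in between. Zhang et al. (2023) quantified this tension for Monte Carlo estimation in linear quadratic systems, where the best interval shrinks polynomially with the budget. Anonymous (n.d.) studied a fixed number of offline Temporal Difference (TD) updates on a scalar linear quadratic system, and found a best interval that hardly depends on the budget. That work leaves the theory of nonlinear and higher-dimensional systems open.

Both findings concern particular algorithms. They do not say whether a better algorithm could avoid the trade-off, or whether one sampling interval is the right thing to look for. We answer these questions for the system

$$
dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad V_b(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(X_t)\,dt. \tag{1}
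$$

Here $X_t\in\mathbb R^d$, the reward $r$ is known, and the closed-loop drift $b$ is unknown. Both are periodic and have Sobolev smoothness $s\ge\max\{3,2+d/2\}$. The value function then has smoothness $\alpha=s+2$. Table 1 summarizes the results.

| $d$ | Best single $h$ | MSE, one resolution | MSE, any resolutions | Resolutions needed |
|---|---|---|---|---|
| $1$ | $1$ | $B^{-1}$ | $B^{-1}$ | $1$ |
| $2$ | $B^{-\frac1{2\alpha+1}}$ | $B^{-\frac{2\alpha}{2\alpha+1}}$ | $(\log B)^2/B$ | $\log B$ |
| $3$ | $B^{-\frac3{4\alpha+3}}$ | $B^{-\frac{4\alpha}{4\alpha+3}}$ | $B^{-\frac{2\alpha}{2\alpha+1}}$ | $\log\log B$ |
| $4$ | $B^{-\frac1{\alpha+1}}(\log B)^{\frac{\alpha+2}{2\alpha+2}}$ | $(\sqrt{\log B}/B)^{\frac\alpha{\alpha+1}}$ | $B^{-\frac\alpha{\alpha+1}}$ | $\log^*B$ |
| $\ge5$ | $B^{-\frac2{2\alpha+d-2}}$ | $B^{-\frac{2\alpha}{2\alpha+d-2}}$ | $B^{-\frac{2\alpha}{2\alpha+d-2}}$ | $1$ |

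*Table 1: Minimax orders for general drifts and intervals in $(0,1]$. All entries are sharp up to constants. The iterated logarithm $\log^*B$ counts the logarithms needed to bring $B$ below one.*

We make three contributions. First, we bound the minimax MSE from above and below by explicit functions of the sampling schedule. Second, we identify rotational (non-gradient) drift as the source of the trade-off. An optimal interval that is independent of the budget exists for gradient drifts, but not for general drifts in $d\ge2$. Third, we solve the design problem with several resolutions. In dimensions two and three, recording two datasets at suitable different intervals is polynomially better than anything achievable with one interval.

## 2 Related works

**Temporal discretization.** The closest works in motivation are Zhang et al. (2023) and Anonymous (n.d.), from which we take the budget formulation and the episodic data. Yao et al. (2026) find a bias–variance trade-off in the sampling interval for a policy iteration method. These results describe specified algorithms at one resolution. Burns et al. (2023) study offline learning from data recorded at several frequencies. Our results show that such data can have a statistical advantage.

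**Continuous-time policy evaluation.** Jia & Zhou (2022) formulate TD methods through martingale conditions. Mou & Zhu (2024) construct Bellman equations of high order $\nu$ in $h$. Mou (2025) proves finite-sample upper bounds for the resulting least-squares TD estimator, without knowledge of the noise or the reward. Those bounds contain a discretization term $h^{2\nu}$ and require $h$ to shrink as the feature space grows. Our estimator uses the known noise level and has neither restriction, and we prove matching lower bounds.

**Statistics and design for diffusions.** Gobet et al. (2004) showed that sampling at a fixed interval makes the estimation of a scalar diffusion an ill-posed inverse problem. Nickl (2024) treats reversible multidimensional diffusions at a fixed interval, and Nickl & Ray (2020) treat periodic drifts under continuous observation. In these works the target is a coefficient and the sampling scheme is given. The choice of sampling times for parametric models goes back at least to Åström (1969); see also Javeed & Hooker (2017). Multilevel Monte Carlo (Giles, 2008) also combines step sizes, but does so to reduce the cost of simulating a known model.

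We borrow three tools. Our residuals are martingale estimating functions in the sense of Bibby & Sørensen (1995). The lower bound uses Assouad's method (Tsybakov, 2009). Adaptivity is handled with the first-order condition for optimal designs (Kiefer, 1974).

## 3 Problem setting

### 3.1 Continuous-time periodic system

The functions $b$ and $r$ are $2\pi$-periodic in each coordinate. We identify them with functions on the torus $\mathbb T^d$, which carries normalized Lebesgue measure. For $k\in\mathbb Z^d$, write

$$
e_k(x)=e^{ik\cdot x},\qquad f_k=\int fe_{-k},\qquad \|f\|_\nu^2=\sum_k(1+|k|^2)^\nu|f_k|^2 .
$$

The last expression is the squared norm of the Sobolev space $H^\nu$.

**Standing assumptions.** We fix $\beta>0$, $\kappa>0$, $s\ge\max\{3,2+d/2\}$, and a nonconstant reward $r\in H^s$. We put $\alpha=s+2$. The drift lies in one of two classes $\mathcal B_p$:

- *Gradient drifts* ($p=1$, $d\ge1$): $\mathcal B_1=\{b:\|b\|_s\le\kappa,\ \partial_ib_j=\partial_jb_i\text{ for all }i,j\}$. These are gradients on $\mathbb R^d$, so the dynamics on $\mathbb R^d$ are reversible.
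- *General drifts* ($p=2$, $d\ge2$): $\mathcal B_2=\{b:\|b\|_s\le\kappa\}$.

In dimension one every drift is a gradient, so that case is covered by $\mathcal B_1$.

The generator is $L_b=\Delta+b\cdot\nabla$ and its semigroup is $P^b_t$. Constants $c,C$, and those hidden in $\asymp$, depend only on $d,s,\kappa,\beta,r$ and the episode length $T$, unless we say otherwise.

### 3.2 Data sampled at one or several intervals

A *design* with budget $B$ has a fixed number of rounds, at most $B$. In round $n$, the learner uses its past observations, and possibly randomization, to choose a state $x_n$ and an interval $h_n\in(0,1]$. It then observes the state reached from $x_n$ after time $h_n$. Taking $x_n$ to be the last observed state continues a trajectory, and any other choice is a reset.

The *schedule* of a run is the measure $\xi=\sum_iB_i\delta_{h_i}$, where $B_i$ counts the transitions with interval $h_i$. We allow real $B_i\ge0$ when optimizing over schedules.

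An *episodic design* is a passive special case. Fix $T>0$ and an initial law, which may be unknown or a point mass. For each of finitely many distinct intervals $h_i$, record $M_i\ge1$ independent trajectories of $\lceil T/h_i\rceil$ steps. Thus $B_i=M_i\lceil T/h_i\rceil$.

### 3.3 A multi-resolution estimator

The quantity that governs the problem is

$$
\iota_j(h)=\frac{h}{(1+4^jh)^p},\qquad j=0,1,2,\dots \tag{2}
$$

It measures the information that one transition of length $h$ carries about the drift at spatial frequency $2^j$. The estimator reads each frequency from the dataset that is most informative about it.

Let $m^b_t(x)=\mathbb E^b_x[X_t-x]$ and $\mathcal T_h=h\mathbb N\cap[T/2,T)$. Put

$$
\lambda_h(k)=\Big(\int_0^he^{-t|k|^2}dt\Big)^{-1}\asymp\frac{1+h|k|^2}{h}.
$$

For one episode at interval $h$ and a candidate drift $b$, define the residual

$$
Z^h_k(b)=h\lambda_h(k)\sum_{t\in\mathcal T_h}e_{-k}(X_t)\big(X_{t+h}-X_t-m_h^b(X_t)\big). \tag{3}
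$$

When $p=1$ and $k\ne0$, use instead

$$
Z^h_k(b)=h\lambda_h(k)\frac{ik}{|k|^2}\sum_{t\in\mathcal T_h}\big(e_{-k}(X_{t+h})-P^b_he_{-k}(X_t)\big). \tag{4}
$$

Both residuals have mean exactly zero at the true drift.

Let $j(k)$ be the least $j\ge0$ with $|k|\le2^j$. Let $\bar Z_k(b)$ be the average of $Z_k^{h_i}(b)$ over the $M_i$ episodes of a dataset $i$ that maximizes $B_i\iota_{j(k)}(h_i)$. Given an integer $J\ge0$, choose $\hat b$ to minimize

$$
D(b)^2=\sum_{k:\,j(k)<J}(1+|k|^2)^{-2}|\bar Z_k(b)|^2 \tag{5}
$$

over a finite $2^{-\alpha J}$-net $\mathcal N\subset\mathcal B_p$ for the norm $\|\cdot\|_{-2}$. The value estimate is $\hat V=V_{\hat b}$.

### 3.4 Objective: minimax mean-squared error

The error of an estimator is

$$
\mathrm{MSE}(\hat V)=\sup_{b\in\mathcal B_p}\mathbb E_b\|\hat V-V_b\|_0^2 .
$$

We take the infimum over all estimators and over three families of designs with budget $B$:

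- $R(B,h)$ allows the designs that use only the interval $h$.
- $R_q(B)$ allows the designs whose intervals belong to a set of at most $q$ values, fixed before sampling.
- $R_\infty(B)$ allows all designs.

## 4 Theoretical results

All statements are made under the standing assumptions. Proofs are in the Appendix.

### 4.1 MSE for a given schedule

For a schedule $\xi$ and a positive sequence $I=(I_j)$, define

$$
I_j(\xi)=\sum_iB_i\iota_j(h_i),\qquad I_j^{\max}(\xi)=\max_iB_i\iota_j(h_i),
$$

$$
\Phi(I)=\inf_{J\ge0}\Big\{4^{-\alpha J}+\sum_{j=0}^{J-1}\frac{2^{j(d-4)}}{I_j}\Big\}. \tag{6}
$$

**Theorem 4.1 (Mean Squared Error).** *There are constants $c,C,h_0>0$ such that the following hold.*

*(i) Let $\Xi$ be a convex set of schedules of mass at most $B$. For every design whose schedule always lies in $\Xi$, and every estimator,*

$$
\mathrm{MSE}(\hat V)\ge c\inf_{\xi\in\Xi}\Phi(I(\xi)).
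$$

*(ii) For every episodic design with schedule $\xi$ and $\sum_ih_i\le h_0$, the estimator of Section 3.3, with $J$ nearly minimizing (6) for $I^{\max}(\xi)$, satisfies*

$$
\mathrm{MSE}(\hat V)\le C\,\Phi(I^{\max}(\xi)).
$$

*The constants do not depend on the number of resolutions.*

For a schedule with $q$ resolutions, $\Phi(I^{\max})\le q\,\Phi(I)$. The two bounds therefore match for every such episodic design when $q$ is bounded. They also match for the optimal designs with growing $q$ in Section 4.3.

### 4.2 Optimal temporal resolution $h^*$

For $t\ge2$, let

$$
Q_D(t)=\begin{cases}1/t,&D<0,\\ (\log t)/t,&D=0,\\ t^{-2\alpha/(2\alpha+D)},&D>0.\end{cases}
$$

**Corollary 4.2 (One resolution).** *Uniformly for $C/B\le h\le h_0$,*

$$
R(B,h)\asymp\begin{cases}Q_{d-4}(Bh)+Q_{d-2}(B)&\text{for gradient drifts},\\ Q_{d-4}(Bh)+Q_d(B/h)&\text{for general drifts, } d\ge2.\end{cases} \tag{7}
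$$

*The lower bounds also hold for $h_0<h\le1$.*

The first term depends only on the total observed time $Bh$. The second increases with $h$ only for general drifts.

The reason is the exponent $p$ in (2). A fine-scale gradient field changes where the process tends to be, and this remains visible in sparse samples. A fine-scale eddy leaves a uniform density unchanged. Only its effect near the two ends of a transition survives, and that effect is masked by the noise accumulated in between.

**Corollary 4.3 (Optimal discretization).** *Let $B$ be large.*

*(i) For gradient drifts, $R(B,h_0)\asymp R_\infty(B)\asymp Q_{d-2}(B)$. One interval that does not depend on the budget is optimal among all designs.*

*(ii) For general drifts with $d\ge2$, the order of $R_1(B)$ and the interval $h^*$ attaining it are those in Table 1. In particular, for $d=2,3$,*

$$
h^*\asymp B^{-d/(4\alpha+d)},\qquad R_1(B)\asymp B^{-4\alpha/(4\alpha+d)}.
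$$

*An interval attains the order of $R_1(B)$ only if it is within a constant factor of $h^*$.*

### 4.3 Several temporal resolutions

For $p=2$, the information $\iota_j(h)$ peaks at $h=4^{-j}$. Each spatial scale has its own best interval, and in low dimension one interval cannot serve all the scales that matter.

**Theorem 4.4 (Every additional resolution helps).** *Consider general drifts and large $B$.*

*(i) For $d\in\{2,3\}$ and each fixed $q\ge1$, with constants that may depend on $q$,*

$$
R_q(B)\asymp B^{-\frac{2\alpha}{2\alpha+D_q}},\qquad D_q=\begin{cases}1/q,&d=2,\\ 1/(1-3^{-q}),&d=3.\end{cases}
$$

*(ii) $R_\infty(B)\asymp(\log B)^2/B$ for $d=2$, and $R_\infty(B)\asymp B^{-2\alpha/(2\alpha+d-2)}$ for $d\ge3$.*

*All these rates are attained by episodic designs.*

Adaptive sampling and resets therefore improve the minimax MSE by at most a constant factor. The choice of intervals can improve its exponent.

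**Theorem 4.5 (Number of resolutions).** *Consider general drifts. Fix a sufficiently large constant $A$, and let $q^*(B)$ be the least $q$ with $R_q(B)\le A\,R_\infty(B)$. For large $B$, with constants that may depend on $A$,*

$$
q^*(B)\asymp\begin{cases}\log B,&d=2,\\ \log\log B,&d=3,\\ \log^*B,&d=4,\end{cases}\qquad\text{and}\qquad q^*(B)=1\ \text{ for } d\ge5 .
$$

**How to choose the resolutions.** In dimension two, set $K=B^{1/(2\alpha+1/q)}$ and divide the budget equally among intervals $h_i\asymp K^{-(2i-1)/q}$, $i=1,\dots,q$. Appendix A.5 gives the designs for the other dimensions. The intervals can always be taken to be multiples of the finest one by powers of four, so one sensor can produce them by skipping records.

### 4.4 Comparison with TD(0) and Monte Carlo

At interval $h$, the Bellman equation of TD(0) and the Riemann-sum return both define the function $V^h=h(\mathrm{Id}-e^{-\beta h}P_h^b)^{-1}r$. At $b=0$, with $z=h(\beta+|k|^2)$,

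$$
(V^h-V_0)_k=h\Big(\frac1{1-e^{-z}}-\frac1z\Big)r_k .
$$

The bracket is at least $1/2$, so $\|V^h-V_0\|_0\ge h\|r\|_0/2$. Together with Theorem 4.1(i), this shows that any estimator whose mean is $V^h$ has MSE at least $cB^{-2/3}$, whatever $h$ is. For $d\le4$, every rate in Table 1 is faster.

The familiar trade-off thus comes from a bias that can be removed. The trade-off in (7) comes from information that is absent from the data.

## 5 Limitations and future work

Our results concern periodic systems with known constant isotropic noise, a known reward and the integrated loss. Linear quadratic systems are not periodic, so they are not literally a special case. We have not tried to minimize the smoothness requirement, and the rates are worst-case statements whose constants depend on the dimension.

The estimator is model-based and uses $s$ and $\kappa$. We make no claim about its computational cost and report no experiments. It remains open whether a model-free TD method can attain the rates of Theorem 4.4, and what the corresponding theory is for unknown or degenerate noise and for control.

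## 6 Conclusion

For smooth periodic diffusions with known isotropic noise, we determined the best accuracy of value estimation under a data budget and the sampling schemes that attain it. Gradient systems admit an optimal interval that is independent of the budget. Rotational drift creates a trade-off that no estimator avoids at a single resolution. In dimensions two to four, the optimal rate requires a number of resolutions that grows with the budget.

## A Appendix

### A.1 Analytic preliminaries

We use three standard facts about $H^\sigma(\mathbb T^d)$ for $\sigma>d/2$. It embeds in the continuous functions. Reciprocals of functions that are bounded in $H^\sigma$ and bounded away from zero are bounded in $H^\sigma$. Finally,

$$
\|fg\|_\nu\le C\|f\|_\sigma\|g\|_\nu\qquad(|\nu|\le\sigma). \tag{8}
$$

By the standing assumptions, (8) applies with $\sigma=s-1$ and $\nu=-2$.

Let $\Lambda_h$ be the Fourier multiplier with symbol $\lambda_h(k)$.

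**Lemma A.1 (Perturbed heat flow).** *Let $\|f\|^2=\sum_k\omega_k|f_k|^2$ with arbitrary positive weights. Let $\mathcal A$ be linear with $\|\mathcal Af\|\le C_0(\|f\|+\|\nabla f\|)$. The semigroup $S_t$ generated by $\Delta+\mathcal A$ satisfies, on bounded time intervals,*

$$
\|S_tf\|+\sqrt t\,\|\nabla S_tf\|\le C\|f\|. \tag{9}
$$

*If $h\le1$, $f$ is $C^1$ on $[0,h]$, and $\partial_tU=\Delta U+\mathcal AU+f$ with $U(0)=0$, then*

$$
\|\Lambda_hU(h)-f(0)\|\le C\Big(\sqrt h\,\|f(0)\|+\int_0^h\|f'(t)\|\,dt\Big). \tag{10}
$$

*The constants depend on $C_0$ and the time interval, but not on the weights.*

*Proof.* The heat semigroup is a Fourier multiplier, so it satisfies (9) for any weights. Hence $\|\mathcal Ae^{t\Delta}f\|\le Ct^{-1/2}\|f\|$. The $n$-th term of the Duhamel series for $S_t$ has norm at most $C^{n+1}t^{n/2}/\Gamma(1+n/2)$. Its gradient has norm at most $C^{n+1}t^{(n-1)/2}/\Gamma((n+1)/2)$. Summing gives (9).

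Differentiating $U(t)=\int_0^tS_\tau f(t-\tau)\,d\tau$ gives

$$
U'(t)=S_tf(0)+\int_0^tS_\tau f'(t-\tau)\,d\tau .
$$

By (9), $\int_0^h\|\mathcal AU'\|\,dt\le C\sqrt h\,\big(\|f(0)\|+\int_0^h\|f'\|\,dt\big)$.

Put $F=f+\mathcal AU$, so that $F(0)=f(0)$ and $U_k(h)=\int_0^he^{-(h-t)|k|^2}F_k(t)\,dt$. Then $\lambda_h(k)U_k(h)$ is a weighted average of $F_k$ over $[0,h]$. Therefore

$$
|\lambda_h(k)U_k(h)-f_k(0)|\le\int_0^h|F_k'(t)|\,dt .
$$

Minkowski's inequality now gives (10). ∎

**Lemma A.2 (Regularity).** *The following hold uniformly over drifts with $\|b\|_s\le\kappa$.*

*(i) The resolvent $G_b=(\beta-L_b)^{-1}$ satisfies $\|G_bf\|_{\nu+2}\le C\|f\|_\nu$ for $|\nu|\le s$. Consequently,*

$$
\|V_b\|_{s+2}\le C,\qquad\|V_b-V_{b'}\|_0\le C\|b-b'\|_{-2}. \tag{11}
$$

*(ii) For any initial law and $t\in[T/2,T+1]$, the density $\varrho_t$ of $X_t$ on $\mathbb T^d$ satisfies $\varrho_t\ge c$ and $\|\varrho_t\|_{s+1}+\|\partial_t\varrho_t\|_s\le C$.*

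*Proof.* By (8), Lemma A.1 applies to $P_t^b$ on $H^\nu$ for $|\nu|\le s$. Iterating (9) shows that $P_t^b:H^{-s}\to H^{s+1}$ is bounded for each fixed $t>0$. This bound is uniform over all $t\ge t_0>0$. Indeed, write $P_t^b=P_{t_0/2}^bP_{t-t_0}^bP_{t_0/2}^b$, and note that the middle factor is a contraction in the supremum norm.

(i) Integrating these bounds against $e^{-\beta t}$ shows that $u=G_bf$ satisfies $\|u\|_{\nu+1}\le C\|f\|_\nu$. The equation $\Delta u=\beta u-b\cdot\nabla u-f$ supplies the remaining derivative. Then (11) follows from (8), from $V_b=G_br$, and from

$$
V_b-V_{b'}=G_b\big((b-b')\cdot\nabla V_{b'}\big). \tag{12}
$$

(ii) Probability measures are bounded in $H^{-s}$. By duality, the adjoint $(P_t^b)^\dagger$ maps $H^{-s-1}$ boundedly to $H^s$ for $t\ge T/4$. This bounds $\|\varrho_t\|_s$ for such $t$. It then bounds $\partial_t\varrho_t=(P^b_{t/2})^\dagger L_b^\dagger\varrho_{t/2}$ in $H^s$ for $t\ge T/2$. The equation $\Delta\varrho_t=\partial_t\varrho_t+\operatorname{div}(b\varrho_t)$ bounds $\|\varrho_t\|_{s+1}$.

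For positivity we use the Gaussian lower bound of Aronson (1968). For $t\le T+1$, the transition density is at least $ct^{-d/2}e^{-C|x-y|^2/t}$, with constants depending only on $d$, $T$ and $\|b\|_\infty$. ∎

### A.2 Proof of Theorem 4.1(ii)

Let $b_\star$ be the true drift, $\varrho_t$ its densities, and $\delta=b_\star-b$ for a candidate $b\in\mathcal B_p$. Assume $h\le\min\{1,T/4\}$, and put

$$
\mu=\int_{T/2}^T\varrho_t\,dt,\qquad\mu_h=h\sum_{t\in\mathcal T_h}\varrho_t .
$$

By Lemma A.2, both functions are bounded away from zero and bounded in $H^{s+1}$. Moreover, $\|\mu_h-\mu\|_s\le Ch$.

For $p=2$, let $\Pi$ be the identity on vector fields. For $p=1$, let $\Pi$ be the orthogonal projection onto curl-free fields. It fixes the zeroth Fourier coefficient and multiplies the $k$-th by $kk^\top/|k|^2$. In both cases $\Pi\delta=\delta$.

The next lemma shows that the residuals at all resolutions measure approximately the same quantity.

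**Lemma A.3 (Mean of the residuals).**

$$
\sum_k(1+|k|^2)^{-2}\big|\mathbb EZ_k^h(b)-(\Pi(\mu\delta))_k\big|^2\le Ch\,\|\delta\|_{-2}^2 .
$$

*Proof.* First consider (3). We have $m_t^b=\int_0^tP^b_\tau b\,d\tau$. Hence

$$
\|m_t^b\|_s\le Ct,\qquad\|\partial_tm^b_t\|_s\le C,\qquad\partial_tm^b_t=L_bm_t^b+b .
$$

Put $U(t)=\mu_h(m_t^{b_\star}-m_t^b)$. The Markov property gives $\mathbb EZ_k^h(b)=\lambda_h(k)U_k(h)$. Also $U(0)=0$ and $\partial_tU=\Delta U+\mathcal AU+f$, where

$$
\mathcal AU=\mu_hL_b(U/\mu_h)-\Delta U,\qquad f(t)=\mu_h\big(\delta+(\delta\cdot\nabla)m_t^{b_\star}\big).
$$

The operator $\mathcal A$ has order one, with coefficients bounded in $H^{s-1}$. Further, $f(0)=\mu_h\delta$ and $\|f'(t)\|_{-2}\le C\|\delta\|_{-2}$ by (8). Applying (10) in $H^{-2}$ and using $\|\mu_h-\mu\|_s\le Ch$, we obtain

$$
\|\Lambda_hU(h)-\mu\delta\|_{-2}\le C\sqrt h\,\|\delta\|_{-2}. \tag{13}
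$$

This proves the lemma for $p=2$, and bounds the term $k=0$ for $p=1$.

Now consider (4). Let

$$
\eta_t=(P_t^{b_\star})^\dagger\mu_h=h\sum_{\tau\in\mathcal T_h}\varrho_{\tau+t},\qquad w(t)=\eta_t-(P_t^b)^\dagger\mu_h .
$$

Then $\mathbb EZ_k^h(b)=\lambda_h(k)\,ik\,w_k(h)/|k|^2$, and

$$
\partial_tw=\Delta w-\operatorname{div}(bw+\eta_t\delta),\qquad w(0)=0 .
$$

Let the vector field $U$ solve $\partial_tU=\Delta U-b\operatorname{div}U+\eta_t\delta$ with $U(0)=0$. By uniqueness, $w=-\operatorname{div}U$. Hence $\mathbb EZ_k^h(b)=(\Pi\Lambda_hU(h))_k$.

The source $f=\eta_t\delta$ again satisfies $f(0)=\mu_h\delta$ and $\|f'\|_{-2}\le C\|\delta\|_{-2}$. So (13) holds for this $U$ as well. Applying $\Pi$ completes the proof. ∎

**Lemma A.4 (Identifiability).** $c\|\delta\|_{-2}\le\|\Pi(\mu\delta)\|_{-2}\le C\|\delta\|_{-2}$.

*Proof.* The upper bound follows from (8). For the lower bound, take $w\in H^2$ in the range of $\Pi$. Since $\mu\ge c$, the Lax–Milgram theorem gives $v$ in that range with $\Pi(\mu v)=w$ and $\|v\|_0\le C\|w\|_0$.

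Derivatives commute with $\Pi$, so $\Pi(\mu\,\partial v)=\partial w-\Pi(v\,\partial\mu)$, as one justifies with difference quotients. Applying this twice, with $\mu$ bounded in $C^2$, gives $\|v\|_2\le C\|w\|_2$. Finally,

$$
|\langle\delta,w\rangle|=|\langle\delta,\mu v\rangle|=|\langle\Pi(\mu\delta),v\rangle|\le C\|\Pi(\mu\delta)\|_{-2}\|w\|_2 .
$$

Take the supremum over $w$. ∎

**Lemma A.5 (Fluctuations).** *If $\bar Z_k$ averages $M$ episodes at interval $h$, then*

$$
\mathbb E\max_{b\in\mathcal N}|\bar Z_k(b)-\mathbb E\bar Z_k(b)|^2\le C(1+h|k|^2)^p/M .
$$

*Proof.* At $b=b_\star$, the sums in (3) and (4) consist of at most $C/h$ martingale differences. Their variances are at most $Ch$ and $C\min\{1,h|k|^2\}$, respectively. Including the prefactors gives

$$
\mathbb E|\bar Z_k(b_\star)|^2\le C(1+h|k|^2)^p/M .
$$

Next we claim that

$$
Z_k^h(b)-Z_k^h(b_\star)=h\sum_{t\in\mathcal T_h}e_{-k}(X_t)\,g(X_t),\qquad\|g\|_s^2\le C(1+h|k|^2)^p, \tag{14}
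$$

for a deterministic function $g$ depending on $b,b_\star,h,k$.

For (3), take $g=\lambda_h(k)(m_h^{b_\star}-m_h^b)$ and use $\|m_h^b\|_s\le Ch$. For (4), take

$$
g=\lambda_h(k)\frac{ik}{|k|^2}\,e_k\,(P_h^{b_\star}-P_h^b)e_{-k}.
$$

Duhamel's formula gives

$$
(P_h^b-e^{h\Delta})e_{-k}=\int_0^he^{-t|k|^2}P^b_{h-t}\big[(-ik\cdot b)\,e_{-k}\big]\,dt .
$$

Lemma A.1 applies to the weighted norm $f\mapsto\|e_kf\|_s$, uniformly in $k$. In that norm the last integral is at most $C|k|/\lambda_h(k)$, and the same holds for $b_\star$. Hence $\|g\|_s\le C$, which proves (14).

Let $\zeta_n$ be the centered average over episodes of $h\sum_{t\in\mathcal T_h}e_n(X_t)$. These sums are bounded, so $\mathbb E|\zeta_n|^2\le C/M$. The centered average of (14) is $\sum_ng_n\zeta_{n-k}$, and

$$
\Big|\sum_ng_n\zeta_{n-k}\Big|^2\le\|g\|_s^2\sum_n(1+|n|^2)^{-s}|\zeta_{n-k}|^2 .
$$

The last sum does not depend on $b$. Its expectation is at most $C/M$ because $s>d/2$. ∎

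*Proof of Theorem 4.1(ii).* Let $D_0(b)$ be the contrast (5) with each $\bar Z_k(b)$ replaced by its mean. Each frequency is read from one dataset. Summing Lemma A.3 over the datasets shows that $D_0(b)$ differs by at most $C(\sum_ih_i)^{1/2}\|\delta\|_{-2}$ from the $H^{-2}$ norm of $\Pi(\mu\delta)$ restricted to $j(k)<J$.

The omitted frequencies contribute at most $C2^{-\alpha J}$, since $\|\mu\delta\|_s\le C$. If $h_0$ is small enough, Lemma A.4 therefore gives

$$
c\|\delta\|_{-2}-C2^{-\alpha J}\le D_0(b)\le C\|\delta\|_{-2}\qquad(b\in\mathcal B_p). \tag{15}
$$

Let $\Omega=\max_{\mathcal N}|D-D_0|$. There are at most $C2^{jd}$ frequencies with $j(k)=j$, each with weight at most $C2^{-4j}$. Since $M_i\asymp B_ih_i$, Lemma A.5 yields

$$
\mathbb E\Omega^2\le C\sum_{j<J}\frac{2^{j(d-4)}}{I_j^{\max}(\xi)} .
$$

Choose $b'\in\mathcal N$ with $\|b'-b_\star\|_{-2}\le2^{-\alpha J}$. By the definition of $\hat b$, we have $D_0(\hat b)\le D_0(b')+2\Omega$. Now (11) and (15) give

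$$
\|\hat V-V_{b_\star}\|_0\le C\|\hat b-b_\star\|_{-2}\le C(2^{-\alpha J}+\Omega).
$$

Square and take expectations. ∎

### A.3 Proof of Theorem 4.1(i)

For $k\ne0$ and a unit vector $v$, put $g(x)=v\cos(k\cdot x)$. We take $v=k/|k|$ when $p=1$, so that $g$ is a gradient. We take $v\perp k$ when $p=2$, so that $g$ is divergence-free.

**Lemma A.6 (Information in one transition).** *Suppose $b-b'=\pm2\varepsilon g$ and $\|b\|_\infty,\|b'\|_\infty\le\theta\le1$. For every starting state and every $h\le1$, the laws of $X_h$ under $b$ and $b'$ satisfy*

$$
\mathrm{KL}\le C\varepsilon^2\Big(\frac h{(1+h|k|^2)^p}+\theta^2h^2\Big).
$$

*Proof.* In this proof, expectations and $L^n$ norms refer to the driftless process started at $x$. Put $S=\frac12\int_0^hg(X_t)\cdot dX_t$. We first show that

$$
\|\mathbb E[S\mid X_h]\|_{L^4}^2\le\frac{Ch}{(1+h|k|^2)^p}. \tag{16}
$$

Given $X_h$, the path is a Brownian bridge. Therefore

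$$
\int_0^h\big|\mathbb E[e_k(X_t)\mid X_h]\big|\,dt=\int_0^he^{-|k|^2t(h-t)/h}\,dt\le\frac{Ch}{1+h|k|^2}. \tag{17}
$$

If $v\perp k$, the bridges $v\cdot X$ and $k\cdot X$ are independent, so

$$
\mathbb E[S\mid X_h]=\frac{v\cdot(X_h-x)}{2h}\int_0^h\mathbb E[\cos(k\cdot X_t)\mid X_h]\,dt .
$$

With (17), this proves (16) for $p=2$. If $v=k/|k|$, Itô's formula gives

$$
2S=\frac{\sin(k\cdot X_h)-\sin(k\cdot x)}{|k|}+|k|\int_0^h\sin(k\cdot X_t)\,dt .
$$

By (17), $|\mathbb E[S\mid X_h]|\le C/|k|$. Since also $\|S\|_{L^4}\le C\sqrt h$, (16) holds for $p=1$.

For a drift $u$ on the segment from $b'$ to $b$, the Girsanov density of the path is

$$
\mathcal E_u=\exp\Big(\frac12\int_0^hu(X_t)\cdot dX_t-\frac14\int_0^h|u(X_t)|^2dt\Big).
$$

The density of $X_h$ relative to its driftless law is $\ell_u=\mathbb E[\mathcal E_u\mid X_h]$. The derivative of $\ell_u$ in the direction $g$ equals

$$
\mathbb E[S\mid X_h]+\mathbb E\Big[(\mathcal E_u-1)S-\tfrac12\mathcal E_u\int_0^h(u\cdot g)(X_t)\,dt\ \Big|\ X_h\Big].
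$$

We have $\|\mathcal E_u-1\|_{L^8}\le C\theta\sqrt h$ and $\|S\|_{L^8}\le C\sqrt h$. So the second term has $L^4$ norm at most $C\theta h$. Integrating along the segment gives

$$
\|\ell_b-\ell_{b'}\|_{L^4}^2\le C\varepsilon^2\big(h(1+h|k|^2)^{-p}+\theta^2h^2\big).
$$

By Jensen's inequality, $\mathbb E\ell_{b'}^{-2}\le\mathbb E\mathcal E_{b'}^{-2}\le C$. The lemma follows from

$$
\mathrm{KL}\le\mathbb E\frac{(\ell_b-\ell_{b'})^2}{\ell_{b'}}\le\|\ell_b-\ell_{b'}\|_{L^4}^2\,\|\ell_{b'}^{-1}\|_{L^2}.\qquad∎
$$

*Proof of Theorem 4.1(i).* We build a prior from an optimal schedule and show that it is difficult for every adaptive design.

**Step 1: an optimal schedule.** Let $\Phi_*=\inf_{\xi\in\Xi}\Phi(I(\xi))\in(0,1]$. Choose $J\ge1$ with

$$
4^{-\alpha J}\le\Phi_*/2<4^{-\alpha(J-1)} .
$$

Put $a_j=2^{j(d-4)}$. Let $\mathcal I$ be the closure of $\{(I_j(\xi))_{j<J}:\xi\in\Xi\}$, which is compact and convex. Let $I^*$ minimize $\sum_{j<J}a_j/I_j$ over $\mathcal I$, and call the minimum $S_*$.

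All coordinates of $I^*$ are positive, and (6) gives $S_*\ge\Phi_*/2$. The first-order condition at $I^*$ reads

$$
\sum_{j<J}\frac{a_jI_j}{(I_j^*)^2}\le S_*\qquad\text{for all }I\in\mathcal I. \tag{18}
$$

For a small constant $\gamma>0$, set $\varepsilon_j^2=\gamma\Phi_*/(S_*I_j^*)$. Then $\sum_{j<J}a_j\varepsilon_j^2=\gamma\Phi_*$.

**Step 2: the prior.** Since $r$ is nonconstant, there is $l\ne0$ with $(V_0)_l=r_l/(\beta+|l|^2)\ne0$. We select frequencies $k$ and unit vectors $v_k$ as follows.

- For $p=1$, take those $k$ whose angle with $l$ is at most $\pi/3$, and set $v_k=k/|k|$.
- For $p=2$, take those $k$ whose angle with $l$ lies in $[\pi/6,\pi/3]$. Let $v_k$ point along the component of $l$ orthogonal to $k$.

In both cases $v_k\cdot l\ge|l|/2$. Let $\mathcal K_j$ be the set of selected frequencies with $C_02^j\le|k|<C_02^{j+1}$. For a large constant $C_0$, we have $|\mathcal K_j|\asymp2^{jd}$.

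With $g^{(k)}=v_k\cos(k\cdot x)$ and independent uniform signs $\tau_k$, define

$$
b_\tau=\sum_{j<J}\sum_{k\in\mathcal K_j}\tau_k\,\varepsilon_j\,g^{(k)} .
$$

Orthogonality and the Cauchy–Schwarz inequality give

$$
\|b_\tau\|_s^2\le C4^{\alpha J}\sum_ja_j\varepsilon_j^2\le C\gamma,
$$

$$
\|b_\tau\|_\infty\le C\sum_j2^{jd}\varepsilon_j\le C2^{J(d/2+2)}\sqrt{\gamma\Phi_*}\le C\sqrt\gamma\,4^{-J}. \tag{19}
$$

The last step uses $s\ge2+d/2$. For small $\gamma$, every $b_\tau$ belongs to $\mathcal B_p$.

**Step 3: each sign changes one coefficient of the value.** Let $b,b'$ be two of these drifts that differ only in the sign of $k\in\mathcal K_j$. Put $Y=V_b-V_{b'}$. By (12) and Lemma A.2,

$$
\|Y\|_2\le C\varepsilon_j,\qquad\|V_{b'}-V_0\|_2\le C\sqrt\gamma .
$$

Hence, with an error measured in $\|\cdot\|_0$,

$$
(\beta-\Delta)Y=\pm2\varepsilon_j\,g^{(k)}\cdot\nabla V_{b'}+b\cdot\nabla Y=\pm2\varepsilon_j\,g^{(k)}\cdot\nabla V_0+O(\sqrt\gamma\,\varepsilon_j).
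$$

The coefficient of $2g^{(k)}\cdot\nabla V_0$ at frequency $k+l$ is

$$
i(v_k\cdot l)(V_0)_l+i\,v_k\cdot(2k+l)\,(V_0)_{2k+l}.
$$

The first term is bounded away from zero, and the second tends to zero as $|k|\to\infty$. Choosing first $C_0$ large and then $\gamma$ small, we obtain

$$
|(V_b-V_{b'})_{k+l}|\ge c\,4^{-j}\varepsilon_j. \tag{20}
$$

**Step 4: the signs cannot be learned.** By (19), $\|b_\tau\|_\infty^2h^2\le C\iota_j(h)$ for $j<J$ and $h\le1$. Lemma A.6 therefore bounds the divergence between $b$ and $b'$ in round $n$ by $C\varepsilon_j^2\iota_j(h_n)$, whatever state is chosen. The chain rule gives, for the laws of the whole dataset,

$$
\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{b'})\le C\varepsilon_j^2\,\mathbb E_bI_j(\xi).
$$

Let $\bar I_j$ be the average of $\mathbb E_{b_\tau}I_j(\xi)$ over $\tau$. By convexity, $\bar I\in\mathcal I$.

For any estimator $\hat z$ and numbers $z,z'$, the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6) gives

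$$
\mathbb E_P|\hat z-z|^2+\mathbb E_{P'}|\hat z-z'|^2\ge\tfrac14|z-z'|^2e^{-\mathrm{KL}(P\|P')}.
$$

Apply this to the coefficient at $k+l$, using (20). Average over $\tau$ with Jensen's inequality, and sum over $k$ with Parseval's identity. The result is

$$
\mathrm{MSE}(\hat V)\ge c\sum_{j<J}a_j\varepsilon_j^2\,e^{-C\varepsilon_j^2\bar I_j}=c\gamma\Phi_*\sum_{j<J}\pi_j\,e^{-C\varepsilon_j^2\bar I_j},
$$

where the weights $\pi_j=a_j/(S_*I^*_j)$ sum to one. By (18),

$$
\sum_j\pi_j\varepsilon_j^2\bar I_j=\frac{\gamma\Phi_*}{S_*^2}\sum_j\frac{a_j\bar I_j}{(I_j^*)^2}\le\frac{\gamma\Phi_*}{S_*}\le2\gamma .
$$

A final use of Jensen's inequality gives $\mathrm{MSE}(\hat V)\ge c\Phi_*$. ∎

### A.4 Proof of Corollary 4.2 and Corollary 4.3

*Proof of Corollary 4.2.* For the lower bound, let $\Xi$ consist of the schedules of mass at most $B$ supported on $\{h\}$. For the upper bound, use $\lfloor B/\lceil T/h\rceil\rfloor$ episodes, which spend at least half the budget when $Bh\ge C$. Theorem 4.1 gives

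$$
R(B,h)\asymp\inf_J\Big\{4^{-\alpha J}+\frac1{Bh}\sum_{j<J}2^{j(d-4)}+\frac{h^{p-1}}B\sum_{j<J}2^{j(d-4+2p)}\Big\}.
$$

The first term decreases in $J$ and both sums increase. The infimum is therefore comparable to the sum of the two infima obtained by keeping one sum at a time. For the upper bound, use the smaller of the two nearly minimizing values of $J$.

Finally, for $t\ge2$,

$$
\inf_J\Big\{4^{-\alpha J}+t^{-1}\sum_{j<J}2^{jD}\Big\}\asymp Q_D(t).\qquad∎
$$

*Proof of Corollary 4.3.* For $p=1$, we have $\iota_j(h)\le4^{-j}$ for every $h$. Theorem 4.1(i) then gives $R_\infty(B)\ge cQ_{d-2}(B)$. By (7), the interval $h_0$ attains this order.

For $p=2$, the first term of (7) decreases like a power of $h$, up to a logarithm when $d=4$. The second increases like a power of $h$. Equating them gives the entries of Table 1, and moving $h$ by an unbounded factor in either direction increases the sum by an unbounded factor. Intervals $h<C/B$ have $I_0\le C$, so their risk is at least $c$. ∎

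### A.5 Proof of Theorem 4.4 and Theorem 4.5

Here $p=2$. Write $h_i=4^{-t_i}$ with $t_i\ge0$, and $B_i=w_iB$ with $\sum_iw_i=1$. Since $\iota_j(4^{-t})\asymp4^{-j}4^{-|j-t|}$, the sum in (6) is comparable to $\mathcal C/B$, where

$$
\mathcal C=\sum_{j<J}\frac{2^{j(d-2)}}{F_j},\qquad F_j=\sum_iw_i4^{-|j-t_i|}.
$$

Let $\mathcal C^{\max}$ be the same quantity with $F_j$ replaced by its largest term. Let $\mathcal C_q(J)$ be the infimum of $\mathcal C$ over at most $q$ points and their weights.

Apply Theorem 4.1(i) to the convex set of all schedules of mass at most $B$ on the allowed intervals. Uniformly in $q\le\infty$, it gives

$$
R_q(B)\ge c\inf_J\big\{4^{-\alpha J}+\mathcal C_q(J)/B\big\}. \tag{21}
$$

Conversely, suppose $4^{\alpha J}\le CB$, and take $q$ points $t_i\in[0,J]$ with weights $w_i\ge c2^{-J}$. Round the points to integers, merging those that coincide. Use the intervals $h_i=\frac12h_04^{-t_i}$, which sum to at most $h_0$. These changes cost only constant factors.

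Since $w_iBh_i\ge cB^{1-3/(2\alpha)}\to\infty$, rounding down to whole episodes also costs only a constant factor. Theorem 4.1(ii) gives

$$
R_q(B)\le C\big(4^{-\alpha J}+\mathcal C^{\max}/B\big). \tag{22}
$$

All the constructions below satisfy these conditions.

Let $\operatorname{dist}(x)$ be the distance from $x$ to $\{t_i\}$. Then $F_j\le4^{-\operatorname{dist}(j)}$. In particular, the last term of $\mathcal C$ shows that $\mathcal C\ge c2^{J(d-2)}$ for $J\ge1$.

**Dimension two.** Some $x\in[0,J]$ has $\operatorname{dist}(x)\ge J/(2q)$, and an integer $0\le j<J$ lies within one of $x$. Hence $\mathcal C\ge2^{J/q}/4$. Conversely, take $t_i=(i-\frac12)J/q$ and $w_i=1/q$. Summing geometric series gives $\mathcal C^{\max}\le Cq^22^{J/q}$.

For any number of points, $\sum_jF_j\le C$. The Cauchy–Schwarz inequality then gives $\mathcal C\ge cJ^2$. The preceding design with $q=J$ attains this order.

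Suppose now that $q\le J/4$. At least $J/2$ indices $j<J$ have $\operatorname{dist}(j)\ge J/(8q)$. The sum of $F_j$ over these indices is at most $C4^{-J/(8q)}$, so $\mathcal C\ge cJ^24^{J/(8q)}$. Thus $\mathcal C=O(J^2)$ requires $q\ge cJ$.

**Dimension three.** Write $\mathcal C=2^{E-3}$. Then $j+2\operatorname{dist}(j)\le E-3$ for all $j<J$, and so

$$
x+2\operatorname{dist}(x)\le E\qquad(0\le x\le J). \tag{23}
$$

A point $t$ satisfies $x+2|x-t|\le E$ exactly when $E-x\in[\frac23(E-t),\,2(E-t)]$. The endpoints of this interval have ratio three. Since $q$ such intervals must cover $[E-J,E]$, we get $E\le3^q(E-J)$. Therefore

$$
\mathcal C\ge\tfrac18\,2^{JD_q},\qquad D_q=\frac1{1-3^{-q}}. \tag{24}
$$

Conversely, put $E=JD_q$, $t_i=E(1-\frac123^{1-i})$ and $w_i=1/q$ for $i=1,\dots,q$. The corresponding intervals are $[3^{-i}E,3^{1-i}E]$, so (23) holds. On either side of $t_i$, the terms $2^{j+2|j-t_i|}$ form a geometric sequence. Hence $\mathcal C^{\max}\le Cq^22^{JD_q}$.

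Since $D_q\ge1+3^{-q}$, (24) shows that $\mathcal C=O(2^J)$ requires $3^q\ge cJ$.

To attain the order $2^J$, take $t_i=J-(5/4)^i$ for all $i\ge0$ with $t_i\ge0$, and weights proportional to $2^{-i}$. This uses $O(\log J)$ points. For $y=J-j\ge1$, choose the largest $i$ with $(5/4)^i\le y$. Then $|j-t_i|\le y/5$ and $2^i\le y^4$. It follows that

$$
\mathcal C^{\max}\le C\,2^J\sum_{y\ge1}2^{-y}4^{y/5}y^4\le C\,2^J .
$$

**Dimension four.** Define $n_0=0$ and $n_{i+1}=2^{n_i}$. Take $t_i=J-n_i$ for all $i$ with $n_i<J$, and weights proportional to $2^{-n_i/2}$. This uses $O(\log^*J)$ points.

At most $2^{n_i}$ indices satisfy $n_i<J-j\le n_{i+1}$. Each contributes at most $4^{J-n_i}/w_i$ to $\mathcal C^{\max}$. Hence

$$
\mathcal C^{\max}\le C\,4^J\sum_i2^{-n_i/2}\le C\,4^J .
$$

Conversely, suppose $\mathcal C\le H4^J$ for an integer $H\ge1$. Let $m\ge0$ be an integer with $m':=m+4H4^m\le J$. We claim that some $J-t_i$ lies in $(m,m')$.

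Otherwise, each of the $2H4^m$ integers $y\in(m,(m+m')/2]$ has $\operatorname{dist}(J-y)\ge y-m$. Each then contributes at least $4^{J-m}$ to $\mathcal C$. This gives $\mathcal C\ge2H4^J$, a contradiction.

Now iterate $m\mapsto m'$ from $m=0$. We have $m'\le2^{2^m}$ once $m$ is large in terms of $H$. For large $J$, the iteration therefore produces at least $c_H\log^*J$ disjoint intervals in $[0,J]$, each containing some $J-t_i$. Hence $q\ge c_H\log^*J$.

**Dimension at least five.** The single point $t=J$ gives

$$
\mathcal C^{\max}=4^J\sum_{j<J}2^{j(d-4)}\le C\,2^{J(d-2)} .
$$

*Proof of Theorem 4.4.* For fixed $q$ and $d\in\{2,3\}$, the lower and upper costs both have order $2^{JD_q}$. Without a restriction on $q$, they have order $J^2$ for $d=2$ and $2^{J(d-2)}$ for $d\ge3$. Insert these into (21) and (22) and minimize over $J$. ∎

*Proof of Theorem 4.5.* The designs above, with $J\asymp\log B$, attain the order of $R_\infty(B)$ with the stated numbers of resolutions. This gives the upper bounds on $q^*(B)$ when $A$ is large.

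Conversely, let $d\in\{2,3,4\}$ and suppose $R_q(B)\le AR_\infty(B)$. By (21), some $J$ satisfies

$$
4^{-\alpha J}\le CR_\infty(B),\qquad\mathcal C_q(J)\le CB\,R_\infty(B).
$$

By Theorem 4.4(ii), the first inequality gives $J\ge c\log B$. It also gives $BR_\infty(B)\le CJ^2$ for $d=2$, and $BR_\infty(B)\le C2^{J(d-2)}$ for $d=3,4$.

Thus $\mathcal C_q(J)$ is $O(J^2)$, $O(2^J)$ or $O(4^J)$ for $d=2,3,4$, respectively. The three arguments above then give $q\ge cJ$, $q\ge c\log J$ and $q\ge c\log^*J$. Since $J\ge c\log B$, these are the claimed lower bounds. ∎
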